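# Some flows cannot be made small: the width of frame-preserving updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow framework justifies a graph update by a footprint, a set of nodes outside of which the update cannot be observed. We ask whether an update with large footprints can always be performed in several steps with small ones, using ghost nodes and arbitrary continuous edge functions over the same flow monoid. The answer is no. Over a monoid with eight elements, there are acyclic flow graphs with $N$ nodes in which relabeling one edge changes no flow, yet every decomposition of this update has a step whose footprints contain $\Omega(N)$ nodes. The proof uses Tucker's combinatorial form of the Borsuk–Ulam theorem. For updates that have a footprint without dangling edges, we give two positive results. If the edge functions are distributive, four nodes per step suffice over every flow monoid, and three do not suffice in general. If the monoid is finite and idempotent, there is a bound that depends only on the monoid.

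## 1 Introduction

The flow framework [7,8] brings the frame rule of separation logic to inductive properties of general graphs. Meyer, Wies, and Wolff [13] rebuilt it on least fixed points and gave an algorithm that searches for the footprint of an update. Their method works best when the footprint is small, but the update of a single edge may have only large footprints. We study whether such updates can always be reduced to small ones.

**Background.** A flow graph propagates values from a monoid along edges labeled by functions. Its flow is the least solution of the resulting equations. A set $Y$ of nodes is a footprint of an update if the update is confined to $Y$ and does not change how $Y$ turns incoming values into outgoing ones. The rest of the graph can then be framed.

**Updates in several steps.** Unlinking a long segment of a list changes the flow at every node of the segment, so every footprint is large. One can instead imagine that the nodes are unlinked one at a time. Each step then has a small footprint, and the intermediate graphs exist only in the proof. This technique has been applied to particular programs [8,12]. The meta theory of [13] admits any flow monoid and any continuous edge functions, which suggests a general question:

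> Given a flow monoid, is there a number $k$ such that every update decomposes into steps with footprints of at most $k$ nodes?

We allow any finite number of steps and ghost nodes. The intermediate graphs may have cycles and arbitrary continuous edge functions. Only the monoid stays fixed. The least $k$ that works for an update is its *width*.

**Contributions.** Our main result is that width is unbounded, and indeed linear in the size of the graph, over a fixed monoid with eight elements (Theorem 3). The monoid counts up to three and keeps a parity bit. The update alters one edge function at two arguments that the edge never receives. We show that every equivalent graph has a well-defined response to such an impossible argument, and that steps with small footprints cannot change it.

We complement this with two upper bounds for updates that have a footprint without dangling edges. They use two conditions that [13] introduced for comparing transfer functions. With *distributive* edge functions, the width is at most four over every flow monoid, using one ghost node and cubically many steps (Theorem 1). Four is optimal already for reachability (Proposition 1). Over a finite *idempotent* monoid, the width is bounded for arbitrary continuous edge functions (Theorem 2).

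## 2 Flow Graphs and Width

We recall the definitions of [13]. A *flow monoid* is a commutative monoid $(\mathbb M,+,0)$ in which $m\le m'\iff\exists d.\ m+d=m'$ is a partial order, ascending $\omega$-chains have least upper bounds, and addition preserves these bounds. A function is *continuous* if it preserves them. On a finite monoid, continuous means monotone.

A *flow graph* $h=(X,E,\mathit{in})$ has a finite set of nodes $X\subseteq\mathbb N$, continuous labels $E_{(p,q)}:\mathbb M\to\mathbb M$ for $p\in X$ and $q\in\mathbb N$, and an *inflow* $\mathit{in}:(\mathbb N\setminus X)\times X\to\mathbb M$. An *edge* is a pair whose label is not constantly $0$. It is *dangling* if its target is outside $X$. We assume finitely many edges and finitely many nonzero inflow entries. The *flow* is the least solution of

$$\mathit{fl}(q)=\sum_{p\notin X}\mathit{in}(p,q)+\sum_{p\in X}E_{(p,q)}(\mathit{fl}(p))\qquad(q\in X).$$

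The edge $(p,q)$ *carries* the value $E_{(p,q)}(\mathit{fl}(p))$. The *transfer function* $\mathit{tf}(h)$ maps an inflow to the resulting values $E_{(p,q)}(\mathit{fl}(p))$ for $p\in X$ and $q\notin X$. Two flow graphs are *contextually equivalent* if they have the same nodes and inflow $\mathit{in}$, and their transfer functions agree on all inflows $\le\mathit{in}$.

The *restriction* $h|_Y$ keeps the nodes of $Y$ and their outgoing edges. Its inflow consists of the inflow of $h$ into $Y$ and the values carried by the edges from $X\setminus Y$ to $Y$. We call the inflows $\le h|_Y.\mathit{in}$ *admissible* for $Y$.

Let $h_1,h_2$ have the same nodes and inflow. A set $Y\subseteq X$ is a *footprint* of $(h_1,h_2)$ if $h_1|_Y$ and $h_2|_Y$ are contextually equivalent and $h_1|_{X\setminus Y}=h_2|_{X\setminus Y}$. We use two results of [13], its Restriction lemma and its proposition on Canonical Footprints:

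- **(F1)** The flow of $h|_Y$ is the restriction of the flow of $h$.
- **(F2)** Two flow graphs that have a footprint are contextually equivalent.

**Definition 1.** An *update* is a pair $(h_1,h_2)$ that has a footprint. It is a *$k$-step* if some footprint has at most $k$ nodes. It is *enclosed* if some footprint $Z$ contains no source of a dangling edge of $h_1$ or $h_2$.

**Definition 2.** A *spare node* is a fresh node without edges or inflow. The *width* of an update $(h_1,h_2)$ is the least $k$ such that, after adding finitely many spare nodes to both graphs, a finite sequence of $k$-steps leads from $h_1$ to $h_2$.

The width is at most the size of any footprint, and the reverse of a $k$-step is a $k$-step. We recognize steps with the following variant of the soundness theorem of [13].

**Lemma 1 (Replacement).** *Let $g,g'$ have the same nodes, the same inflow, and the same labels on all edges with source outside $Y$. Suppose $\mathit{tf}(g|_Y)$ and $\mathit{tf}(g'|_Y)$ agree on all inflows $\le g|_Y.\mathit{in}$. Then $g$ and $g'$ have the same flow outside $Y$, and $Y$ is a footprint.*

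In particular, suppose $Y$ contains both ends of every changed edge. It then suffices to check that, for every admissible inflow, the flow is unchanged at the nodes that have an edge leaving $Y$.

## 3 Decomposing Updates

We begin with the cases in which width is bounded. Both proofs rewrite $h_1$ and $h_2$ into forms that can be compared by small steps.

**Distributivity.** A continuous function $f$ is *distributive* if $f(0)=0$ and $f(m+m')=f(m)+f(m')$. In this case $f^*=\sum_{i\ge0}f^i$ is again continuous and distributive, and $f^*(m)$ is the least solution of $y=m+f(y)$.

**Theorem 1 (Four Nodes).** *Over any flow monoid, every enclosed update with distributive edge functions has width at most four. One spare node and $O(|Z|^2|X|)$ steps suffice, where $Z$ is as in Definition 1. All labels used are built from the given ones and $\mathit{id}$ by $+$, $\circ$, and $^*$. No step changes the flow or the outgoing edges of a node in $X\setminus Z$.*

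The theorem covers path counting, reachability, shortest paths, and keysets, also on cyclic graphs. If addition is idempotent and the labels are also decreasing ($f\le\mathit{id}$), then $f^*=\mathit{id}$ and all intermediate labels remain distributive and decreasing.

The proof is a local form of state elimination. We remove each edge $p\to x$ inside $Z$ and connect $p$ directly to the successors of $x$. Done at once, this would put all successors of $x$ into the footprint. So we first move them to the spare node, whose only predecessors are $p$ and $x$, and then handle them one at a time.

**Example 1.** Consider the reachability monoid $(\{0,1\},\vee,0)$ and the following graphs, in which all labels are $\mathit{id}$ and $i,j\in\{1,2\}$. The nodes $p_1,p_2$ have inflow $1$. Graph $h_1$ has edges $p_i\to x\to q_j$. Graph $h_2$ instead has edges $p_i\to q_j$ and leaves $x$ isolated. Both have edges $q_j\to o_j\to t_j$ with $t_j\notin X$. The update is enclosed, with $Z=X\setminus\{o_1,o_2\}$. ∎

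**Proposition 1 (Optimality).** *The update of Example 1 has width exactly four.*

The reason is that $h_1$ has a node that is reachable from both $p_i$ and reaches both $t_j$. No 3-step can destroy the last such node.

**Idempotence.** Without distributivity, a node can compute a conjunction, and flows are no longer sums over paths. This alone does not make the width unbounded.

**Theorem 2 (Finite Idempotent Monoids).** *For every finite flow monoid satisfying $m+m=m$, there is a number $k$ such that every enclosed update over it has width at most $k$.*

In the main case we represent the flow equations as terms and remove cycles by a case distinction on the value of one node. Baker's finite basis theorem [2] then connects the resulting terms by rewrite rules of bounded size.

## 4 Updates of Linear Width

We now show that no such bound exists for finite monoids in general. We first describe the update and then the invariant that prevents its decomposition.

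### 4.1 The Update

Let $\mathbb M_8=\{0,1^+,1^-,2^+,2^-,3^+,3^-,\top\}$. The element $0$ is neutral and $\top$ is absorbing. Otherwise we add the numbers and multiply the signs, with result $\top$ if the sum exceeds three. For example, $1^++1^-=2^-$.

The *rank* of $i^\pm$ is $i$, and the ranks of $0$ and $\top$ are $0$ and $4$. We have $m<m'$ exactly if $m$ has smaller rank than $m'$. So $\mathbb M_8$ is a flow monoid, and it has two properties:

- **(P1)** If $m_j\le m_j'$ for all $j$ and $\sum m_j=\sum m_j'\ne\top$, then $m_j=m_j'$ for all $j$.
- **(P2)** If $m\le m'$ and both are incomparable with the same element, then $m=m'$.

Both hold because comparable elements of equal rank are equal.

**Theorem 3 (Linear Width).** *For every $n\ge1$ there is an enclosed update over $\mathbb M_8$ between acyclic flow graphs with $6n+5$ nodes whose width is at least $(n-2)/8$. The two graphs differ in one edge label and have the same flow under every inflow.*

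Write $\langle s,m\rangle$ for the monotone function that returns $m$ on arguments of rank at least $s$ and $0$ otherwise. Let $\sigma$ exchange $2^+$ and $2^-$ and fix all other elements. It is monotone as well.

The graphs have input nodes $x_i,y_i,z_i$ for $i\in[n]=\{1,\dots,n\}$, each with a single inflow entry $\top$. The other nodes have no inflow and the following incoming edges.

| Node | Predecessors and labels |
|---|---|
| $c_1$ | $y_1,z_1$ with $\langle1,\top\rangle$ |
| $c_i$ for $i>1$ | $y_i,z_i$ with $\langle1,1^+\rangle$, and $c_{i-1}$ with $\langle3,2^+\rangle$ |
| $a_i$ | $x_i,y_i$ with $\langle1,1^+\rangle$, and $c_n$ with $\langle3,1^+\rangle$ |
| $b_i$ | $x_i,z_i$ with $\langle1,1^+\rangle$, and $c_n$ with $\langle3,1^+\rangle$ |
| $r$ | all $x_i$ with $\langle1,\top\rangle$ |
| $a$ | all $a_i$ with $\langle3,\top\rangle$ |
| $b$ | all $b_i$ with $\langle3,\top\rangle$ |
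| $u$ | $r,a$ with $\langle3,1^+\rangle$, and $c_n,b$ with $\langle3,1^-\rangle$ |
| $o$ | $u$ with $\mathit{id}$ in $h_1$ and with $\sigma$ in $h_2$ |

The only dangling edge is $o\to t$, labeled $\mathit{id}$.

Read an input node as true if its flow is nonzero. Then $r,c_n,a,b$ have rank at least three exactly if, respectively,

$$R=\bigvee_i x_i,\quad C=\bigwedge_i(y_i\vee z_i),\quad A=C\wedge\bigvee_i(x_i\wedge y_i),\quad B=C\wedge\bigvee_i(x_i\wedge z_i)$$

hold. The rank of $u$ is the number of true formulas among these four. Since $R\wedge C$ is equivalent to $A\vee B$, this number is never two. Hence $h_1$ and $h_2$ have the same flow under every inflow, and $X\setminus\{o\}$ is a footprint.

We probe the graphs with inflows that give $\top$ to some input nodes and $0$ to the others:

- For nonempty $I\subseteq[n]$, the inflow $d_I$ selects the $x_i$ with $i\in I$.
- For $J\subseteq[n]$, the inflow $e_J$ selects the $y_i$ with $i\in J$ and the $z_i$ with $i\notin J$.
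- The inflow $e_*$ selects all $y_i$ and all $z_i$.

The value sent to $t$ is

$$
\begin{aligned}
&1^+\text{ under }d_I, &&1^-\text{ under }e_J\text{ and }e_*,\\
&3^-\text{ under }d_I+e_J\text{ if }I\subseteq J,\qquad &&3^+\text{ under }d_I+e_J\text{ if }I\cap J=\emptyset.
\end{aligned}\tag{1}
$$

### 4.2 The Invariant

If $R$ and $C$ could hold without $A$ or $B$, then $h_1$ would send $2^-$ to $t$ and $h_2$ would send $2^+$. To prove Theorem 3, we define this hypothetical value for an arbitrary intermediate graph.

Let $g$ be a flow graph over $\mathbb M_8$. For an inflow $d$, let $\mathit{fl}_d$ be the flow of $g$ under $d$, and let $\varepsilon(d)$ be the value that the edge $\varepsilon$ then carries.

**Definition 3.** Let $d,e$ be inflows and $Y$ a set of nodes. An edge $\varepsilon$ is *frozen* if its source is outside $Y$ and $\varepsilon(d),\varepsilon(e)$ are comparable. Replace the label of each frozen edge by the constant $\max(\varepsilon(d),\varepsilon(e))$, and replace the inflow by $d+e$. We write $\varphi^Y_{d,e}$ for the flow of the resulting graph.

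Freezing keeps an edge from reacting to the combination of $d$ and $e$. The following three lemmas describe its effect.

**Lemma 2 (Bounds).** *We have $\mathit{fl}_d,\ \mathit{fl}_e\le\varphi^\emptyset_{d,e}\le\varphi^Y_{d,e}\le\mathit{fl}_{d+e}$.*

**Lemma 3 (Stability).** *Let $d\le d'$, and let $W$ be the set of nodes on which $\mathit{fl}_d$ and $\mathit{fl}_{d'}$ agree. If $Y\subseteq W$, then $\varphi^Y_{d,e}$ and $\varphi^Y_{d',e}$ agree on $W$. The symmetric statement holds for the second inflow.*

**Lemma 4 (Framing).** *Let $Y$ be a footprint of $(g,g')$ and let $d+e\le g.\mathit{in}$. Outside $Y$, the flow $\varphi^Y_{d,e}$ is the same for $g$ and $g'$.*

To apply Lemma 3 to a footprint, we need to move from an inflow $d_I$ to an inflow $d_{I'}$ with $I\cap I'=\emptyset$ without changing any flow in the footprint. Tucker's lemma provides such a route.

**Lemma 5 (Disjoint Sets).** *Let $\omega$ be a monotone map from the nonempty subsets of $[n]$ to $\{1,\dots,H\}$. Let $\sim$ be the equivalence generated by the pairs $I\subseteq I'$ with $\omega(I)=\omega(I')$. If $n>2H$, then $I\sim I'$ for some disjoint $I,I'$.*

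**Proof of Theorem 3.** Suppose a sequence of $k$-steps leads from $h_1$ to $h_2$ and $n>8k+2$. By (F2), every graph $g$ in the sequence satisfies (1). We add $t$ to each graph as a node without outgoing edges. The footprints of the steps remain footprints, and none contains $t$. Define the *phantom* of $g$ by

$$\mathit{ph}(g)=\varphi^\emptyset_{d_{[n]},e_*}(t).$$

We have $d_I\le d_{[n]}$ and $e_J\le e_*$. So (1) and two applications of Lemma 3 with $Y=\emptyset$ give

$$\mathit{ph}(g)=\varphi^\emptyset_{d_I,e_J}(t)\qquad\text{for all }I\ne\emptyset\text{ and all }J.\tag{2}$$

By (1), (2), and Lemma 2, the phantom lies above $1^+$ and $1^-$ and below $3^+$ and $3^-$. It therefore has rank two.

In $h_1$ and $h_2$, all four edges into $u$ are frozen, because the image of each label is a chain. The edges from $r$ and $c_n$ are frozen at $1^+$ and $1^-$, and those from $a$ and $b$ at $0$. So $u$ receives $2^-$. The edges $u\to o$ and $o\to t$ carry $1^+$ under $d_{[n]}$ and $1^-$ under $e_*$, so they are not frozen. Thus $\mathit{ph}(h_1)=2^-$ and $\mathit{ph}(h_2)=2^+$.

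Now consider a step $(g,g')$ with a footprint $Y$ of at most $k$ nodes. Computing flows in $g$, put

$$\omega(I)=1+\sum_{v\in Y}\operatorname{rank}\mathit{fl}_{d_I}(v).$$

This map is monotone and bounded by $4k+1$. Lemma 5 yields disjoint sets $I\sim I'$.

Whenever $K\subseteq K'$ and $\omega(K)=\omega(K')$, the flows under $d_K$ and $d_{K'}$ agree on $Y$. By (1), they also agree on $t$. Applying Lemma 3 to each link of $I\sim I'$, with the second inflow fixed to $e_I$, we obtain

$$\psi:=\varphi^Y_{d_I,e_I}(t)=\varphi^Y_{d_{I'},e_I}(t).$$

By Lemma 2 and (1), the first expression is at most $3^-$ and the second at most $3^+$. So $\psi$ has rank at most two. Lemma 2 and (2) give $\mathit{ph}(g)\le\psi$, and hence $\mathit{ph}(g)=\psi$.

By Lemma 4, $\varphi^Y_{d_I,e_I}(t)$ equals $\psi$ in $g'$ as well. Lemma 2 and (2) for $g'$ give $\mathit{ph}(g')\le\psi$, and hence $\mathit{ph}(g')=\psi$. Every step therefore preserves the phantom, which contradicts $\mathit{ph}(h_1)\ne\mathit{ph}(h_2)$. ∎

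The theorem concerns decompositions over $\mathbb M_8$ itself. It makes no claim about proofs that pass to a larger monoid. We also leave open whether width is bounded for non-distributive labels over $(\mathbb N\cup\{\infty\},+,0)$.

## 5 Related Work

Flow graphs go back to Krishna, Shasha, and Wies [7], and were recast over cancellative monoids by Krishna, Summers, and Wies [8]. We use the least fixed point theory of Meyer, Wies, and Wolff [13], whose algorithm looks for a single footprint per update.

The idea of splitting an update is taken from earlier work. In [8], large footprints are handled by code that traverses them. The closest precedent is the use of *ghost update chunks* in [12], where the unlinking of a segment of the Harris set is composed from chunks of four nodes. These works construct decompositions for particular programs. To our knowledge, neither a bound over arbitrary flow monoids nor an update without a small decomposition has been published. Our positive results guarantee frame preservation only, so the intermediate graphs need not satisfy a given data structure invariant. Context-aware separation logic [14] takes a different route and lets the framed part change. Theorem 3 does not restrict that logic.

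The normal form in Theorem 1 comes from state elimination [4]. Its four-node step is an instance of the law that exchanges merging and copying in network algebra [15]; see also [3]. Lim and Yoshida [9] give a related calculus for acyclic min-plus graphs. What Theorem 1 and Proposition 1 add is the exact footprint size, with one spare node and for equivalence below a given inflow.

Bounded width resembles the existence of a finite basis of identities. Lyndon [10] found a finite algebra without such a basis, and the max-plus algebra has none in a bounded number of variables [1]. Theorem 3 does not follow from these results, because a step may use cycles, any monotone labels, and equations that hold only below the current inflow. Ghica, Kaye, and Sprunger [6] give a complete equational theory for cyclic circuits over finite lattices, a setting close to that of Theorem 2. Clément, Delorme, and Perdrix [5] show that unitary quantum circuits need rules on unboundedly many qubits, whereas three qubits suffice with ancillas. Our lower bound persists with any number of spare nodes.

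The order of $\mathbb M_8$ is the poset that Tardos [16] used to obtain a clone of monotone operations that is not finitely generated. Like his argument, ours exploits the two incomparable middle elements. The labeling in Lemma 5 is modeled on Matoušek's combinatorial proof of Kneser's conjecture [11].

## References

1. Aceto, L., Ésik, Z., Ingólfsdóttir, A.: The max-plus algebra of the natural numbers has no finite equational basis. Theor. Comput. Sci. 293 (2003)
2. Baker, K.A.: Finite equational bases for finite algebras in a congruence-distributive equational class. Adv. Math. 24 (1977)
3. Bloom, S.L., Ésik, Z.: Iteration Theories. Springer (1993)
4. Brzozowski, J.A., McCluskey, E.J.: Signal flow graph techniques for sequential circuit state diagrams. IEEE Trans. Electron. Comput. 12 (1963)
5. Clément, A., Delorme, N., Perdrix, S.: Minimal equational theories for quantum circuits. LICS (2024). arXiv:2311.07476
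6. Ghica, D.R., Kaye, G., Sprunger, D.: A complete theory of sequential digital circuits: denotational, operational and algebraic semantics. arXiv:2201.10456
7. Krishna, S., Shasha, D., Wies, T.: Go with the flow: compositional abstractions for concurrent data structures. PACMPL 2(POPL) (2018)
8. Krishna, S., Summers, A.J., Wies, T.: Local reasoning for global graph properties. ESOP (2020). arXiv:1911.08632
9. Lim, R.F.M., Yoshida, R.: On the representational geometry of dynamic programs. arXiv:2608.25034
10. Lyndon, R.C.: Identities in finite algebras. Proc. Amer. Math. Soc. 5 (1954)
11. Matoušek, J.: A combinatorial proof of Kneser's conjecture. Combinatorica 24 (2004)
12. Meyer, R., Wies, T., Wolff, S.: A concurrent program logic with a future and history. PACMPL 6(OOPSLA2) (2022). arXiv:2207.02355
13. Meyer, R., Wies, T., Wolff, S.: Make flows small again: revisiting the flow framework. TACAS (2023). arXiv:2304.04886
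14. Meyer, R., Wies, T., Wolff, S.: Context-aware separation logic. arXiv:2307.15549
15. Ştefănescu, G.: Network Algebra. Springer (2000)
16. Tardos, G.: A maximal clone of monotone operations which is not finitely generated. Order 3 (1986)
17. Ziegler, G.M.: Generalized Kneser coloring theorems with combinatorial proofs. Invent. Math. 147 (2002)

## A Proofs of Section 2

**Proof of Lemma 1.** Let $\iota=g|_Y.\mathit{in}$ and $\iota'=g'|_Y.\mathit{in}$. Define a valuation that equals the flow of $g$ outside $Y$, and on $Y$ equals the flow of $g'|_Y$ under $\iota$. The transfer functions agree at $\iota$, so by (F1) the edges leaving $Y$ carry the same values as in $g$. The valuation thus solves the flow equation of $g'$.

It follows that outside $Y$ the flow of $g'$ is at most that of $g$, and so $\iota'\le\iota$. Hence the transfer functions also agree at $\iota'$. Exchanging $g$ and $g'$ in the argument gives the reverse inequality. The flows therefore agree outside $Y$, we have $\iota=\iota'$, and the edges leaving $Y$ carry the same values in both graphs. This gives both conditions for a footprint. ∎

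## B Proofs of Section 3

**Proof of Theorem 1.** Let $S=X\setminus Z$ and let $w$ be the spare node.

*Bypassing an edge.* Let $p\to x$ be an edge inside $Z$ with label $f$, where either $p=x$ or $x$ has no loop. Let $q$ range over the successors of $x$ other than $x$, and let $g_q$ be the label of $x\to q$. These successors lie in $X$ because no edge from $Z$ is dangling. Perform the following steps.

1. Add $x\to w$ with label $\mathit{id}$. The footprint is $\{x,w\}$.
2. For each $q$ in turn, replace $x\to q$ by $w\to q$ with label $g_q$. The footprint is $\{x,w,q\}$.
3. If $p\ne x$, replace $p\to x$ by $p\to w$ with label $f$. If $p=x$, delete the loop and relabel $x\to w$ by $f^*$. The footprint is $\{p,x,w\}$.
4. For each $q$ in turn, delete $w\to q$ and compensate in the same step. If $p\ne x$, restore $x\to q$ with label $g_q$ and add $g_q\circ f$ to the label of $p\to q$. If $p=x$, insert $x\to q$ with label $g_q\circ f^*$. The footprint is $\{p,x,w,q\}$.
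5. Delete the edges into $w$. The footprint is $\{p,x,w\}$.

We check the condition stated after Lemma 1. In steps 1 and 5, the node $w$ has no outgoing edge, and only its flow changes.

In steps 2 and 4, all predecessors of $w$ are in the footprint, so every admissible inflow is $0$ at $w$. Substitute the equation of $w$ into that of $q$ and use $g_q(m+m')=g_q(m)+g_q(m')$. This shows that the equations of the footprint have the same solutions before and after the step.

In step 3, the only successor of $x$ other than itself is $w$. Let $m$ be the total that $x$ receives from outside the footprint. Before the step its flow is $m+f(\mathit{fl}(p))$ or $f^*(m)$, respectively, and afterwards it is $m$. Eliminating $x$ leaves the same equations for the other nodes.

In all cases, the flow changes at most at $x$ and $w$.

*Normal form.* Process the nodes $x\in Z$ in any order. Bypass the loop at $x$, if there is one, and then every edge from $Z$ into $x$. A bypass creates edges only into successors of $x$ other than $x$. So a node that has no incoming edge from $Z$ never acquires one.

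After $O(|Z|^2)$ bypasses of $O(|X|)$ steps each, all edges from $Z$ end in $S$. Let $T_i(x,q)$ be their labels when we start from $h_i$.

*Comparison.* The steps depend only on the edges with source in $Z$, and they preserve the flow on $S$ whatever the inflow is. We may thus apply them to the graph in which the nodes of $S$ have neither inflow nor outgoing edges, and each $x\in Z$ has an arbitrary total inflow $m_x$. This shows that $\sum_x T_i(x,q)(m_x)$ is the total that $h_i|_Z$ sends to $q\in S$.

Let $D_x$ be the set of totals at $x$ of the inflows admissible for $Z$ in $h_1$. Since $Z$ is a footprint,

$$\sum_{x\in Z}T_1(x,q)(m_x)=\sum_{x\in Z}T_2(x,q)(m_x)\qquad\text{whenever }m_x\in D_x\text{ for all }x.\tag{3}$$

Setting all but one $m_x$ to $0$ shows that $T_1(x,q)$ and $T_2(x,q)$ agree on $D_x$.

In the normal form, $x$ has no predecessor in $Z$, and the flow on $S$ is the original one. So the inflows admissible for $\{x\}$ have their totals in $D_x$. By Lemma 1, replacing all labels $T_1(x,q)$ by $T_2(x,q)$ is a step with footprint $\{x\}$ that preserves the flow on $S$. We do this for each $x\in Z$ and then reverse the steps that normalized $h_2$. ∎

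**Proof of Proposition 1.** Theorem 1 gives the upper bound. For the lower bound, note that the monotone functions on $\{0,1\}$ are $\mathit{id}$ and the two constants. By a *walk* we mean a walk along edges labeled $\mathit{id}$. A walk from $p_i$ is understood to begin with the inflow entry of $p_i$. A *hub* is a node with walks from both $p_i$ and to both $t_j$. Graph $h_1$ has a hub and $h_2$ has none.

Let $(g,g')$ be a step of a decomposition, with a footprint $Y$ of at most three nodes, and let $v$ be a hub of $g$. We show that $g'$ has a hub.

Consider a walk from $p_i$ to $t_j$ in $g$. All its edges carry $1$ under the actual inflow. They carry $0$ under the zero inflow, because by (F2) nothing is then sent to $t_j$. Take a maximal segment of the walk inside $Y$. In $g|_Y$, the edge by which the segment leaves $Y$ carries $0$ under the zero inflow. It carries $1$ when only the edge by which the segment enters supplies $1$. Both inflows are admissible, so the same holds in $g'|_Y$. Hence $g'$ also has a walk through $Y$ with these entering and leaving edges.

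Replacing all segments gives a walk in $g'$. It retains the nodes outside $Y$ and the first and last node of each segment. So if $v\notin Y$, then $v$ is a hub of $g'$.

If $v\in Y$, fix walks $P_i$ from $p_i$ to $v$ and $Q_j$ from $v$ to $t_j$. Let $y_i$ be the node at which $P_i$ last enters $Y$, and let $z_j$ be the node from which $Q_j$ first leaves $Y$. Convert the four walks $P_iQ_j$. In $g'$, each $y_i$ has a walk from $p_i$ and walks to both targets. Each $z_j$ has walks from both sources and a walk to $t_j$. Two of $y_1,y_2,z_1,z_2$ coincide, and that node is a hub. ∎

**Proof of Theorem 2.** The order of $\mathbb M$ is a lattice with join $+$. Let $Z$, $S$, and $D_x$ be as above.

Suppose first that $\mathbb M$ is a chain. Then every monotone $f$ satisfies $f(m+m')=f(m)+f(m')$. The bypasses need nothing more, provided $f^*(m)$ is read as the least solution of $y=m+f(y)$. So we reach normal forms satisfying (3). Let $c_q$ be the value of (3) at zero. By idempotence, adding the constant $T_i(x',q)(0)$ to the label of $x\to q$ is a step with footprint $\{x,x',q\}$. We can thus turn every label into $T_i(x,q)+c_q$. By (3), these functions agree on $D_x$ for $i=1,2$, and we finish as before.

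Now suppose $\mathbb M$ has incomparable elements $\alpha,\beta$. Consider the finite algebra on $\mathbb M$ with $0$, $+$, and all monotone unary operations. Write $c[P]$ for $c$ if $P$ holds and $0$ otherwise. The conjunction of $m\ge a$ and $m'\ge b$ is equivalent to

$$\alpha[m\ge a]+\beta[m'\ge b]\ \ge\ \alpha+\beta.$$

Hence every monotone $F:\mathbb M^j\to\mathbb M$ is a term function, because $F(\vec m)=\sum_{\vec a}F(\vec a)[\vec m\ge\vec a]$. In particular the meet is a term function, so the algebra generates a congruence-distributive variety.

Baker's theorem [2] states that a finite algebra with finitely many operations that generates such a variety has a finite basis of identities. Fix such a basis. Below, "bounded" means bounded in terms of $\mathbb M$ alone.

*Rewriting terms.* We represent a term by a tree of spare nodes, called *gates*. A gate computes $0$, $f(v)$, or $v+v'$ from its predecessors. Each occurrence of a variable is a leaf gate with an $\mathit{id}$ edge from the node that the variable names. A term is *attached* to a node if its root has an $\mathit{id}$ edge to that node.

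The following moves are steps with footprints of at most five nodes:

- Create or delete a gate without successors. The footprint is the gate and its predecessors.
- Given two gates with identical incoming edges, move an outgoing edge from one to the other, adding labels if edges coincide. The footprint is the two gates, their predecessors, and the target.

With these moves and their reverses we can build and delete trees, merge equal trees from the leaves upwards, and separate them again.

We claim that an attached term can be replaced, in steps of bounded size, by any term with the same term function. By completeness of equational logic, it suffices to replace a subterm $\pi(\tau_1,\dots,\tau_j)$ by $\pi'(\tau_1,\dots,\tau_j)$, where $\pi=\pi'$ or its reverse is in the basis.

Merge the copies of each $\tau_l$, and build those that occur only in $\pi'$. Then exchange $\pi$ for $\pi'$ in one step. Its footprint consists of the gates of $\pi$ and $\pi'$, the roots of the $\tau_l$, and the successor of the subterm. This is a footprint because eliminating the gates of $\pi$ or $\pi'$ leaves the same equations. Finally, separate the shared trees and delete the unused ones. This proves the claim.

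*Removing cycles.* Give each $v\in Z$ a spare copy $\hat v$ with an edge $v\to\hat v$ labeled $\mathit{id}$, and move the other outgoing edges of $v$ to $\hat v$. Once this is done for all $v$, redirect each edge $\hat p\to v$ to $\hat v$. These moves are justified like steps 1–3 of a bypass. Now $v$ receives only its inflow from outside $Z$.

By subdividing edges and collecting them in pairs, we express the equation of each $\hat v$ as an attached term. We do the same for the contribution of the copies to each $q\in S$. Each of these moves involves at most four nodes.

Let $\tau$ be the term attached to $\hat v$, and let $\tau_a$ result from replacing the variable $\hat v$ by the constant $a$. By monotonicity and the claim, we may rewrite $\tau$ to

$$\sum_{a\in\mathbb M}\bigl(\top[\hat v\ge a]\wedge\tau_a\bigr)=\pi\bigl(\hat v,(\tau_a)_a\bigr),$$

where $\top$ is the greatest element and the term $\pi$ depends only on $\mathbb M$. Merge the copies of each $\tau_a$.

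The least solution of $y=\pi(y,\vec m)$ is a monotone function of $\vec m$, and so is given by a fixed term $\pi'$. Exchange $\pi$ for $\pi'$ in one step, whose footprint consists of their gates, the roots of the $\tau_a$, and $\hat v$. This is valid because no edge inside this set leads to a root of a $\tau_a$, so the flow of $\hat v$ is unchanged for every admissible inflow.

Now $\hat v$ no longer occurs in its own term. We treat it as a gate and copy its tree to each of its occurrences. Repeating this eliminates all variables $\hat v$.

*Comparison.* Each $q\in S$ is left with an attached term over the variables in $Z$. As in the proof of Theorem 1, this term computes the total that $h_i|_Z$ sends to $q$. The terms obtained from $h_1$ and $h_2$ therefore agree on $\prod_v D_v$.

Each $D_v$ contains $0$ and is closed under $+$. So $\rho_v(m)=\sum\{d\in D_v\mid d\le m\}$ is a monotone map into $D_v$ that fixes $D_v$ pointwise. Relabel the edges leaving $v$ by $\rho_v$, which is a step with footprint $\{v\}$, and subdivide them to restore the leaf gates. Once this is done for all $v$ in both graphs, the corresponding terms agree on all of $\mathbb M^Z$. The claim connects them. ∎

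## C Proofs of Section 4

**Proof of Lemma 2.** We show by induction that every Kleene approximant of $\mathit{fl}_d$ is at most $\varphi^Y_{d,e}$. On such an approximant, a frozen edge $\varepsilon$ contributes at most $\varepsilon(d)$, which is at most its constant. An unfrozen edge is covered by the induction hypothesis, and the inflows satisfy $d\le d+e$. Hence $\mathit{fl}_d\le\varphi^Y_{d,e}$, and likewise $\mathit{fl}_e\le\varphi^Y_{d,e}$.

Let $Y\subseteq Y'$, and let $\varepsilon=(p,q)$ be frozen for $Y$ but not for $Y'$. By the first part, $E_\varepsilon(\varphi^{Y'}_{d,e}(p))$ is above $\varepsilon(d)$ and $\varepsilon(e)$, and thus above the constant at which $\varepsilon$ is frozen. So $\varphi^{Y'}_{d,e}$ is a pre-fixed point of the equations for $\varphi^Y_{d,e}$, which gives $\varphi^Y_{d,e}\le\varphi^{Y'}_{d,e}$. When $Y'$ contains all nodes, no edge is frozen and $\varphi^{Y'}_{d,e}=\mathit{fl}_{d+e}$. ∎

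**Proof of Lemma 3.** Let $W_\top$ consist of the nodes of $W$ at which $\mathit{fl}_d$ is $\top$, and let $W_0=W\setminus W_\top$. By Lemma 2, both $\varphi^Y_{d,e}$ and $\varphi^Y_{d',e}$ are $\top$ on $W_\top$.

Let $q\in W_0$. By (P1), the entries of $d$ and $d'$ at $q$ agree, and $\varepsilon(d)=\varepsilon(d')$ for every edge $\varepsilon=(p,q)$. So $\varepsilon$ is either frozen at the same value in both systems or frozen in neither.

Suppose it is frozen in neither. We show that $p\in W$. This is clear if $p\in Y$. Otherwise $\varepsilon(d)=\varepsilon(d')$ is incomparable with $\varepsilon(e)$. Since the label is monotone, both $\mathit{fl}_d(p)$ and $\mathit{fl}_{d'}(p)$ are incomparable with $\mathit{fl}_e(p)$. By (P2), they are equal.

The two systems thus have the same equations for $W_0$, and these depend only on nodes in $W$. By (F1), on $W_0$ each of the two flows is the least solution of these equations with the nodes of $W_\top$ fixed to $\top$. So the flows agree. ∎

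**Proof of Lemma 4.** Under the global inflow $d$, the values entering $Y$ in $g$ are at most $g|_Y.\mathit{in}$. Lemma 1 shows that $\mathit{fl}_d$ is the same for $g$ and $g'$ outside $Y$, and the same holds for $\mathit{fl}_e$. Hence the same edges are frozen in both graphs, at the same values.

Freezing does not touch the edges with source in $Y$. In the frozen version of $g$, the values entering $Y$ are again at most $g|_Y.\mathit{in}$. For inflow entries and frozen edges this follows from $d+e\le g.\mathit{in}$, and for the other edges it follows from Lemma 2. So Lemma 1 applies to the two frozen graphs. ∎

**Proof of Lemma 5.** We use the octahedral form of Tucker's lemma [11,17]. Let $\lambda$ map the pairs $(I,J)$ of disjoint subsets of $[n]$, not both empty, to $\{\pm1,\dots,\pm m\}$. Suppose that $\lambda(J,I)=-\lambda(I,J)$, and that $\lambda(I,J)\ne-\lambda(I',J')$ whenever $I\subseteq I'$ and $J\subseteq J'$. The lemma states that then $m\ge n$.

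Assume that no two disjoint sets are equivalent. Order the classes of $\sim$ linearly and put $\omega(\emptyset)=0$. For a pair $(I,J)$, let $s=\max(\omega(I),\omega(J))$.

- If $\omega(I)\ne\omega(J)$, let $\lambda(I,J)=\pm(2s-1)$, with positive sign exactly if $\omega(I)=s$.
- If $\omega(I)=\omega(J)$, both sets are nonempty and lie in different classes. Let $\lambda(I,J)=\pm2s$, with positive sign exactly if the class of $I$ comes first.

Exchanging $I$ and $J$ reverses the sign. Now let $I\subseteq I'$ and $J\subseteq J'$, and suppose the two labels have the same absolute value.

If that value is $2s-1$, say with $\omega(I)=s$, then $\omega(I')=s$ by monotonicity, and the signs agree. If it is $2s$, all four sets have weight $s$. Then $I\sim I'$ and $J\sim J'$, and the signs agree again. Tucker's lemma gives $2H\ge n$, contrary to the hypothesis. ∎
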